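\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Monotone Sorting and Global Uniqueness in HARA Economies with Many Dates:\\ The Sharp Curvature Bound $4+2\sqrt2$}
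\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether sorting of patience and endowments gives a unique competitive equilibrium when there are more than two dates. Finitely many types, ordered by patience, share a HARA Bernoulli utility with curvature $\gamma>1$ and may consume anywhere in its domain. With two dates, \citet{GeanakoplosWalsh2018} and \citet{LoiMatta2026} show that equilibrium is unique, whatever the curvature, if more patient types receive their endowments earlier. With many dates and unrestricted endowments, uniqueness can be guaranteed only for $\gamma\le2$.

Call an economy monotonically sorted if ownership of the HARA-shifted aggregate endowment passes over time from more patient to less patient types, and each type's share moves in one direction only. Our main result is that such an economy has a unique equilibrium whenever
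\[
\gamma\le4+2\sqrt2\approx6.83 .
\]
The horizon may be finite or, if the shifted aggregate endowment gives finite utility, infinite. No bound is placed on the number of types or on the dispersion of discount factors and wealth.

The constant is sharp: for every larger $\gamma$ there is a monotonically sorted economy with three dates, four exponential discounters and at least three equilibria. If individual shares may be hump-shaped, multiplicity occurs for every $\gamma>2$. For $\gamma<4$ and a finite horizon, monotone sorting also gives local t\^atonnement stability at all adjustment speeds.
\end{abstract}

\section{Introduction}\label{sec:intro}

An intertemporal exchange model makes a definite prediction about the path of interest rates only if its equilibrium is unique. When agents discount the future at different rates, uniqueness cannot be taken for granted. A change in interest rates redistributes wealth among agents who spend it at different dates, and the resulting shift in demand may support the change that caused it. By the Sonnenschein--Mantel--Debreu theorem \citep{Sonnenschein1973,Mantel1974,Debreu1974}, individual rationality does not exclude such feedback. One therefore looks for joint restrictions on preferences and endowments that do.

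Sorting is one such restriction. For two dates and a common CRRA utility, \citet[Proposition~5]{GeanakoplosWalsh2018} prove uniqueness when more patient types own more of the early good and less of the late one. \citet{LoiMatta2024} obtain this conclusion for two HARA types. Our starting point is \citet{LoiMatta2026}, who prove it for any number of HARA types and any curvature $\gamma>1$. In all these results there is one relative price, and the proof signs one slope. \citet{Won2023} allows more goods when they can be bundled into two. The survey of \citet{TodaWalsh2024} expresses the hope that joint restrictions found in small economies will lead to conditions usable in quantitative models, which have many dates.

The known results for many goods are of a different kind. With a common CRRA coefficient and arbitrary tastes and endowments, equilibrium is unique for $\gamma\le2$ \citep{Codenotti2005}, and multiplicity is possible for $\gamma>2$ \citep{Gjerstad1996,TodaWalsh2017}. Higher curvature is allowed if tastes are identical or if endowments are proportional \citep{Eisenberg1961,Chipman1974}. \citet{CaoWang2026} give a contraction condition that limits the dispersion of tastes and endowments. With distinct exponential discount factors and $\gamma>2$, it fails once the horizon is long enough. \citet{Wang2026} proves uniqueness for long horizons and a common discount factor near one, under a diversification condition on equilibrium marginal expenditure shares. These results do not say what sorting achieves beyond two dates.

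We show that the two-date theorem does not extend to all curvatures. When endowment shares are monotone in time, it does extend well beyond $\gamma=2$, and we determine exactly how far.

\medskip
\noindent\textbf{Main contribution.}
Index types by increasing patience. Let $\theta_{it}$ be the share of type $i$ in the aggregate endowment of date $t$, computed after the usual HARA shift (which is zero under CRRA). We consider two conditions:
\begin{enumerate}[label=(S\arabic*)]
\item for every $k$, the combined share $\sum_{i\ge k}\theta_{it}$ is nonincreasing in $t$;
\item for every $i$, the share $\theta_{it}$ is either nonincreasing or nondecreasing in $t$.
\end{enumerate}
With two dates, (S2) is automatic and (S1) follows from the sorting condition of \citet{LoiMatta2026}. At any horizon, both hold in a CRRA economy where each type has initial wealth and a fixed share of labour income, and the ratio of the two rises with patience.

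In the model of Section~\ref{sec:model}, where consumption ranges over the domain of the HARA utility and an infinite horizon requires a finite-utility condition, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item Under (S1) and (S2), equilibrium is unique if $1<\gamma\le4+2\sqrt2$ (Theorem~\ref{thm:main}).
\item For every $\gamma>4+2\sqrt2$ and every horizon with at least three dates, some economy satisfying (S1) and (S2) has at least three equilibria. Under (S1) alone this happens for every $\gamma>2$ (Theorem~\ref{thm:sharp}).
\item Under (S1) and (S2), with a finite horizon and $1<\gamma<4$, the equilibrium is locally t\^atonnement stable at all adjustment speeds (Theorem~\ref{thm:stable}).
\end{enumerate}

The two-date proofs rest on a covariance inequality between oppositely ordered sequences. We use the same idea, but with many dates it handles only price perturbations that are monotone in time. A perturbation that raises early and late prices relative to intermediate ones can be self-confirming in a sorted economy. To control it, we extract one decreasing and one increasing step function from the perturbation. Sorting signs the direct income effect of each step. The two steps can still feed each other, but by (S2) they have to divide a total turnover of ownership that is at most one. An inequality between quadratic forms in three variables converts this into the condition $\gamma^2\le8(\gamma-1)$. The proof shows that the equilibrium Jacobian is nonsingular and does not require it to be definite.

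\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} sets up the economy and writes equilibrium in terms of welfare weights. Section~\ref{sec:criterion} reduces uniqueness to the nondegeneracy of a bilinear form. Section~\ref{sec:sorting} contains the uniqueness and stability theorems, and Section~\ref{sec:sharp} the economies with several equilibria. Section~\ref{sec:econ} interprets the assumptions and the constant. Section~\ref{sec:conclusion} lists what remains open.

\section{The economy and the transformed equilibrium equations}\label{sec:model}

\subsection{Primitives}

Dates are $t=0,1,\ldots,T$, with $1\le T\le\infty$; when $T=\infty$ they are all the nonnegative integers. There is one good at each date, and there are $I\ge2$ types. Type $i$ has endowments $e_{it}\ge0$ and utility
\[
U_i(x_i)=\sum_t\beta_{it}\,u_H(x_{it}),
\qquad
u_H(x)=\frac{\gamma}{1-\gamma}\Bigl(b+\frac a\gamma x\Bigr)^{1-\gamma},
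\]
where $\beta_{it}>0$, $a>0$, $b\ge0$ and $\gamma>1$. Exponential discounting is the case $\beta_{it}=\beta_i^t$. Put
\[
c:=\gamma-1,\qquad \sigma_{it}:=\beta_{it}^{1/\gamma},\qquad h:=b\gamma/a,
\]
and define
\[
C_{it}:=x_{it}+h,\qquad E_{it}:=e_{it}+h,\qquad
\Omega_t:=\sum_iE_{it},\qquad \theta_{it}:=\frac{E_{it}}{\Omega_t}.
\]
Then $u_H(x_{it})$ is a positive multiple of $C_{it}^{1-\gamma}/(1-\gamma)$. Our standing assumptions are that every $\Omega_t$ is positive, that no sequence $E_i$ is identically zero, and that
\begin{equation}\label{eq:finite}
\sum_t\beta_{it}\Omega_t^{1-\gamma}<\infty\qquad\text{for every }i.
\end{equation}
Condition \eqref{eq:finite} is automatic if $T<\infty$.

Consumption ranges over the domain of $u_H$, that is, over $C_{it}>0$. An \emph{equilibrium} consists of prices $p_t>0$ with $\sum_tp_t\Omega_t<\infty$ and an allocation with $\sum_iC_{it}=\Omega_t$, such that each type maximizes utility subject to $\sum_tp_tC_{it}\le\sum_tp_tE_{it}$. Proportional price sequences are identified.

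\begin{remark}[Consumption sets]\label{rem:domain}
For $b=0$ this is the standard CRRA economy. For $b>0$ it is the economy in which the interior demand formula used by \citet{LoiMatta2026} holds at all prices. If one also imposes $x_{it}\ge0$, every equilibrium with strictly positive consumption is an equilibrium in our sense. Our uniqueness results then give at most one such equilibrium, and say nothing about equilibria with corners.
\end{remark}

\subsection{Welfare weights}

Following \citet{Negishi1960}, we use one unknown for each type. For $\lambda\in\R^I_+\setminus\{0\}$ set
\[
D_t:=\sum_i\lambda_i\sigma_{it},\qquad
\pi_{it}:=\frac{\lambda_i\sigma_{it}}{D_t},\qquad
v_t:=\Omega_t^{1-\gamma}D_t^\gamma,
\]
and
\begin{equation}\label{eq:Phi}
\Phi_i(\lambda):=\sum_tv_t(\pi_{it}-\theta_{it}).
\end{equation}
Since $D_t^\gamma\le I^{\gamma-1}\sum_i\lambda_i^\gamma\beta_{it}$, the series $\sum_tv_t$ converges uniformly on bounded sets by \eqref{eq:finite}. The derivatives of the $t$th term of \eqref{eq:Phi} with respect to $\log\lambda$ are bounded by a constant times $v_t$. Hence $\Phi$ is continuous on $\R^I_+\setminus\{0\}$ and of class $C^1$ on $\R^I_{++}$. It is homogeneous of degree $\gamma$, and $\sum_i\Phi_i=0$.

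\begin{proposition}[Equilibrium as a finite system]\label{prop:negishi}
Equilibria correspond one-to-one to rays of vectors $\lambda\gg0$ with $\Phi(\lambda)=0$, through
\begin{equation}\label{eq:negishi}
p_t=(D_t/\Omega_t)^\gamma,\qquad C_{it}=\pi_{it}\Omega_t .
\end{equation}
\end{proposition}

\begin{proof}
In equilibrium each type can afford a positive multiple of $\Omega$, so her optimal utility is finite by \eqref{eq:finite}. Her budget constraint binds. Reallocating spending between two dates gives $\beta_{it}C_{it}^{-\gamma}=\lambda_i^{-\gamma}p_t$ for some $\lambda_i>0$, that is, $C_{it}=\lambda_i\sigma_{it}p_t^{-1/\gamma}$. Market clearing gives \eqref{eq:negishi}. Then $p_t\Omega_t=v_t$, and the budget equations read $\Phi(\lambda)=0$.

Conversely, if $\Phi(\lambda)=0$, then \eqref{eq:negishi} clears markets and satisfies the first-order conditions and the budget equations. These are sufficient by concavity. The allocation at date $0$ determines the ray of $\lambda$.
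\end{proof}

\section{A nondegeneracy criterion for uniqueness}\label{sec:criterion}

Fix an equilibrium and scale $\lambda$ so that $\sum_tv_t=1$. For bounded sequences $q$ and $\psi$ indexed by dates, write
\[
\ip q\psi:=\sum_tv_tq_t\psi_t,\qquad \|q\|^2:=\ip qq .
\]
We call $q$ \emph{centered} if it is bounded and $\ip q1=0$. The wealth of type $i$ is
\[
w_i:=\ip{\theta_i}1=\ip{\pi_i}1>0 .
\]
Her expenditure shares $v_t\pi_{it}/w_i$ form a probability distribution with full support on dates. We denote the corresponding mean by
\[
X_i\psi:=\frac{\ip{\pi_i}\psi}{w_i},
\qquad\text{so that}\qquad
\sum_iw_iX_i\psi=\ip\psi1 .
\]
Finally, define the bilinear form
\begin{equation}\label{eq:J}
J(q,\psi):=\ip q\psi+c\sum_iw_i(X_iq)(X_i\psi)-\gamma\sum_i\ip{\theta_i}q\,X_i\psi .
\end{equation}

\begin{definition}[Regularity]
An equilibrium is \emph{regular} if the kernel of the derivative of $\Phi$ with respect to $\log\lambda$ consists only of constant vectors.
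\end{definition}

Equivalently, $(\Phi_1,\ldots,\Phi_{I-1})$, restricted to the unit simplex, has an invertible derivative at the equilibrium.

\begin{lemma}[Linearization]\label{lem:linear}
Let $\ell\in\R^I$ lie in that kernel, and set $q_t:=\sum_i\pi_{it}\ell_i$. Then $J(q,\psi)=0$ for every bounded $\psi$, and $q=0$ implies $\ell=0$. In particular, at a nonregular equilibrium there is a centered $q\ne0$ of this form with $J(q,\cdot)=0$.
\end{lemma}

\begin{proof}
In the direction $\ell$ we have $d\log D_t=q_t$, $d\log v_t=\gamma q_t$ and $d\log\pi_{it}=\ell_i-q_t$. Thus $d\Phi_i=0$ reads
\begin{equation}\label{eq:kernel}
w_i\ell_i+c\,w_iX_iq-\gamma\ip{\theta_i}q=0 .
\end{equation}
If $q=0$, then $\ell=0$. Multiply \eqref{eq:kernel} by $X_i\psi$ and sum over $i$. Since $\sum_iw_i\ell_iX_i\psi=\ip q\psi$, we get $J(q,\psi)=0$. For the last claim, take a nonconstant $\ell$ in the kernel and subtract the constant $\ip q1$ from both $\ell$ and $q$.
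\end{proof}

The passage from regularity to uniqueness is a standard continuation argument, in the spirit of \citet{Dierker1972}. It starts from equal shares, where the aggregation of \citet{Eisenberg1961} applies.

\begin{proposition}[Uniqueness from regularity]\label{prop:continuation}
For $\kappa\in[0,1]$, consider the economy with the same preferences and aggregates and with shares $\theta^\kappa_{it}:=(1-\kappa)/I+\kappa\theta_{it}$. If all equilibria of all these economies are regular, then each of them has exactly one equilibrium.
\end{proposition}

\begin{proof}
Restrict $\lambda$ to the closed unit simplex. The map $(\lambda,\kappa)\mapsto\Phi^\kappa(\lambda)$ is continuous, and $\lambda_i=0$ implies $\Phi_i^\kappa(\lambda)=-\sum_tv_t\theta^\kappa_{it}<0$. So its zero set is compact and contains only points with $\lambda\gg0$. By regularity and the implicit function theorem, the number of equilibria is finite and locally constant in $\kappa$, hence constant.

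At $\kappa=0$, the vector $\Phi^0/\sum_tv_t$ is the gradient, with respect to $\log\lambda$, of
\[
\Psi:=\frac1\gamma\log\sum_tv_t-\frac1I\sum_i\log\lambda_i .
\]
This function is invariant under scaling of $\lambda$. It is convex in $\log\lambda$, because sums and positive powers of log-convex functions are log-convex. Keeping only the term $t=0$ gives
\[
\Psi\ge\text{const}+\max_i\log\lambda_i-\frac1I\sum_i\log\lambda_i,
\]
so $\Psi$ attains its minimum. Its critical set is therefore nonempty and convex in $\log\lambda$. As it consists of finitely many rays, it is a single ray.
\end{proof}

At low curvature no sorting is needed. For finitely many goods the resulting uniqueness is due to \citet{Codenotti2005}. We include the short local argument for completeness.

\begin{lemma}[Low curvature]\label{lem:low}
If $\gamma\le2$, then $J(q,q)>0$ for every centered $q\ne0$.
\end{lemma}

\begin{proof}
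Let $Y:=(\sum_iw_i(X_iq)^2)^{1/2}$. Since $q$ is not constant, Jensen's inequality gives $Y<\|q\|$. By Cauchy--Schwarz, $\sum_i\ip{\theta_i}q^2/w_i\le\sum_i\ip{\theta_i}{q^2}=\|q\|^2$. A second use of Cauchy--Schwarz gives
\[
J(q,q)\ge\|q\|^2+cY^2-\gamma\|q\|Y=(\|q\|-Y)(\|q\|-cY)>0 .\qedhere
\]
\end{proof}

\section{Monotone sorting implies nondegeneracy}\label{sec:sorting}

The proof of the main theorem has three ingredients. The first bounds the income effect of a price perturbation in terms of two step functions. The second bounds the dispersion of expenditure means. The third is an algebraic inequality that combines the other two.

\begin{assumption}[Sorting]\label{ass:sorting}
Types are ordered by patience: for every $t<T$, the discount factor $\beta_{i,t+1}/\beta_{it}$ is nondecreasing in $i$. Moreover (S1) holds: for every $k$, the sum $\sum_{i\ge k}\theta_{it}$ is nonincreasing in $t$.
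\end{assumption}

\begin{assumption}[Monotone shares]\label{ass:monotone}
Condition (S2) holds: for every $i$, the share $\theta_{it}$ is either nonincreasing or nondecreasing in $t$.
\end{assumption}

An economy satisfying both assumptions is \emph{monotonically sorted}. Each assumption passes to the economies $\theta^\kappa$ of Proposition~\ref{prop:continuation}.

\subsection{Monotone perturbations}

Fix an equilibrium of an economy satisfying Assumption~\ref{ass:sorting}, and a centered $q$. For $0\le\tau<T$ put
\[
u_\tau:=\sum_{t\le\tau}v_t\in(0,1),\qquad
Q_\tau:=\sum_{t\le\tau}v_tq_t,\qquad
d_{i\tau}:=\theta_{i\tau}-\theta_{i,\tau+1}.
\]
By (S1), $\theta_i$ is a difference of two bounded monotone sequences, so $\sum_\tau|d_{i\tau}|<\infty$. Since $q$ is centered, summation by parts gives
\begin{equation}\label{eq:abel}
\ip{\theta_i}q=\sum_\tau d_{i\tau}Q_\tau .
\end{equation}

We use Chebyshev's inequality in the following form: under any distribution on dates, two nondecreasing sequences have nonnegative covariance. This is also the inequality behind \citep[Lemma~4.3]{LoiMatta2026}.

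\begin{lemma}[Consequences of sorting]\label{lem:order}
Under Assumption~\ref{ass:sorting}:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $\psi$ is bounded and nondecreasing in $t$, then $X_i\psi$ is nondecreasing in $i$;
\item if $W\in\R^I$ is nondecreasing in $i$, then $\sum_id_{i\tau}W_i\ge0$ for every $\tau$;
\item if $q$ is centered and monotone in $t$, then $J(q,q)\ge\|q\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j>i$, the density of $j$'s expenditure distribution with respect to $i$'s is proportional to $\sigma_{jt}/\sigma_{it}$, which is nondecreasing in $t$. Its covariance with $\psi$ under $i$'s distribution equals $X_j\psi-X_i\psi$ and is nonnegative.

(b) Since $\sum_id_{i\tau}=0$,
\[
\sum_id_{i\tau}W_i=\sum_{k\ge2}(W_k-W_{k-1})\sum_{i\ge k}d_{i\tau}\ge0 .
\]

(c) Changing sign if necessary, let $q$ be nondecreasing. Then every $Q_\tau\le0$. By \eqref{eq:abel}, (a) and (b), we have $\sum_i\ip{\theta_i}qX_iq\le0$. Now use \eqref{eq:J}.
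\end{proof}

\begin{corollary}[Two dates or two types]\label{cor:two}
If Assumption~\ref{ass:sorting} holds and $T=1$ or $I=2$, then equilibrium is unique for every $\gamma>1$.
\end{corollary}

\begin{proof}
Every sequence $q_t=\sum_i\pi_{it}\ell_i$ is monotone. This is trivial if $T=1$. If $I=2$, it holds because $\pi_{2t}=1-\pi_{1t}$ is nondecreasing. Apply Lemmas~\ref{lem:linear} and~\ref{lem:order}(c), and Proposition~\ref{prop:continuation}.
\end{proof}

The case $T=1$ recovers \citep[Corollary~4.5]{LoiMatta2026}. The remaining work concerns perturbations that are not monotone.

\subsection{Two step functions}

For $0\le\tau<T$ define
\[
f_\tau(t):=\frac{\mathbf 1_{\{t\le\tau\}}-u_\tau}{\sqrt{u_\tau(1-u_\tau)}},
\qquad
z_\tau:=\ip q{f_\tau}=\frac{Q_\tau}{\sqrt{u_\tau(1-u_\tau)}} .
\]
Each $f_\tau$ is centered, nonincreasing and of norm one. For $\tau\le\tau'$, the product $\ip{f_\tau}{f_{\tau'}}$ is a positive multiple of $u_\tau(1-u_{\tau'})$, so it is positive. Set
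\[
z_+:=\sup_\tau\max\{z_\tau,0\},\qquad z_-:=\sup_\tau\max\{-z_\tau,0\}.
\]
Both suprema are attained, because for $T=\infty$ the bound $|Q_\tau|\le(1-u_\tau)\sup_t|q_t|$ gives $z_\tau\to0$. Let $\tau_+$ and $\tau_-$ attain them, and put
\[
F:=z_+f_{\tau_+},\qquad G:=-z_-f_{\tau_-}.
\]
Then $F$ is nonincreasing, $G$ is nondecreasing, and
\begin{equation}\label{eq:FG}
\ip qF=\|F\|^2=z_+^2,\qquad \ip qG=\|G\|^2=z_-^2 .
\end{equation}
Also $\ip FG\le0$, with equality only if $F=0$ or $G=0$.

The \emph{turnover} of ownership between dates $\tau$ and $\tau+1$ is $n_\tau:=\frac12\sum_i|d_{i\tau}|$. We split it according to the sign of $Q_\tau$:
\[
n_+:=\sum_{\tau:\,Q_\tau>0}n_\tau,\qquad n_-:=\sum_{\tau:\,Q_\tau<0}n_\tau .
\]
Replacing $q$ by $-q$ interchanges $n_+$ and $n_-$.

\begin{lemma}[Income effects]\label{lem:income}
Under Assumptions~\ref{ass:sorting} and~\ref{ass:monotone}, $n_++n_-\le1$. Moreover, let $W,L^+,L^-,B\in\R^I$ and $\alpha_+,\alpha_->0$ be such that
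\begin{enumerate}[label=\textup{(\alph*)}]
\item $W_i-L^+_i$ is nonincreasing in $i$, and $W_i-L^-_i$ is nondecreasing in $i$;
\item $(L^+_i)^2\le\alpha_+B_i$ and $(L^-_i)^2\le\alpha_-B_i$ for every $i$.
\end{enumerate}
Then, for every $k>0$,
\begin{equation}\label{eq:income}
\sum_i\ip{\theta_i}qW_i\le k\sum_iw_iB_i+\frac{\alpha_+n_+z_+^2+\alpha_-n_-z_-^2}{4k}.
\end{equation}
\end{lemma}

\begin{proof}
Call a type \emph{declining} if her share is nonincreasing, and \emph{rising} otherwise. Since $\sum_id_{i\tau}=0$, the sum of $|d_{i\tau}|$ over either group equals $n_\tau$. Hence
\[
n_++n_-\le\sum_\tau n_\tau\le\sum_{i\text{ declining}}\theta_{i0}\le1 .
\]

Put $u_{i\tau}:=u_\tau$ for declining types and $u_{i\tau}:=1-u_\tau$ for rising types. A declining type has $\theta_{it}\ge\sum_{\tau\ge t}|d_{i\tau}|$, and a rising type has $\theta_{it}\ge\sum_{\tau<t}|d_{i\tau}|$. Multiplying by $v_t$ and summing over $t$ gives
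\begin{equation}\label{eq:mass}
\sum_\tau|d_{i\tau}|\,u_{i\tau}\le w_i .
\end{equation}
We also have
\[
\sum_i\frac{|d_{i\tau}|\,Q_\tau^2}{u_{i\tau}}
=n_\tau Q_\tau^2\Bigl(\frac1{u_\tau}+\frac1{1-u_\tau}\Bigr)=n_\tau z_\tau^2 .
\]

Fix $\tau$ with $Q_\tau\ne0$, and let $\pm$ be the sign of $Q_\tau$. By (a) and Lemma~\ref{lem:order}(b), $Q_\tau\sum_id_{i\tau}(W_i-L_i^\pm)\le0$. By (b) and the arithmetic--geometric mean inequality,
\begin{align*}
Q_\tau\sum_id_{i\tau}W_i
&\le\sum_i|d_{i\tau}|\,|Q_\tau|\sqrt{\alpha_\pm B_i}
\le\sum_i|d_{i\tau}|\Bigl(k\,u_{i\tau}B_i+\frac{\alpha_\pm Q_\tau^2}{4k\,u_{i\tau}}\Bigr)\\
&\le k\sum_i|d_{i\tau}|\,u_{i\tau}B_i+\frac{\alpha_\pm n_\tau z_\pm^2}{4k}.
\end{align*}
Sum over these $\tau$, and use \eqref{eq:abel}, \eqref{eq:mass} and $B_i\ge0$.
\end{proof}

For $y=(y_0,y_1,y_2)\in\R^3$ define
\begin{equation}\label{eq:R}
R(y):=(y_0-y_1-y_2)^2-2y_1y_2=(y_0-y_1)^2+(y_0-y_2)^2-y_0^2 .
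\end{equation}
This form is indefinite. It still obeys Jensen's inequality when its last two arguments are oppositely ordered.

\begin{lemma}[Dispersion of expenditure means]\label{lem:jensen}
Let $q,\varphi,\chi$ be bounded, with $\varphi$ nonincreasing and $\chi$ nondecreasing. Then
\[
\sum_iw_iR(X_iq,X_i\varphi,X_i\chi)\le\sum_tv_tR(q_t,\varphi_t,\chi_t).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $(X_i(q-\varphi-\chi))^2\le X_i\bigl((q-\varphi-\chi)^2\bigr)$. Chebyshev's inequality gives $-2(X_i\varphi)(X_i\chi)\le-2X_i(\varphi\chi)$. Add the two, multiply by $w_i$ and sum over $i$.
\end{proof}

\begin{lemma}[A family of quadratic inequalities]\label{lem:algebra}
For $s\in[0,\frac16]$ define on $\R^3$
\begin{align*}
W(y)&:=y_0+4sy_1-sy_2, & B(y)&:=y_0W(y)+\tfrac16R(y),\\
L^+(y)&:=W(y)-(\tfrac16+2s)y_1, & L^-(y)&:=W(y)-(\tfrac16-s)y_2 .
\end{align*}
There are $\alpha_+,\alpha_->0$ such that $(L^\pm)^2\le\alpha_\pm B$ on $\R^3$ and
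\begin{equation}\label{eq:alpha}
(1+3s)\,\alpha_+\le1+2s,\qquad (1-6s)(1+s)\,\alpha_-\le1-s .
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi_1:=y_1-(1-12s)y_0$ and $\xi_2:=y_2-(1+3s)y_0$. Completing squares gives
\[
B=\Delta y_0^2+\tfrac16\xi_1^2+\tfrac16\xi_2^2,
\qquad
\Delta:=\frac{5+18s-153s^2}6 .
\]
The function $\Delta$ is concave in $s$, with values $\frac56$ and $\frac58$ at the endpoints, so $\Delta\ge\frac58$. By Cauchy--Schwarz,
\[
(m_0y_0+m_1\xi_1+m_2\xi_2)^2\le\Bigl(\frac{m_0^2}\Delta+6m_1^2+6m_2^2\Bigr)B
\]
for all real $m_0,m_1,m_2$. In these coordinates,
\begin{align*}
L^+&=\Bigl(\Delta-\frac32s^2\Bigr)y_0-\frac{1-12s}6\,\xi_1-s\,\xi_2,\\
L^-&=\frac{5+21s-288s^2}6\,y_0+4s\,\xi_1-\frac16\,\xi_2 .
\end{align*}

For $L^+$ we may therefore take
\[
\alpha_+=\frac{(\Delta-\frac32s^2)^2}\Delta+\frac{(1-12s)^2}6+6s^2
=1-s+\frac32s^2+\frac{9s^4}{4\Delta}\le1-s+2s^2 ,
\]
where we used $9s^2/(4\Delta)\le\frac1{10}$. Hence $(1+3s)\alpha_+\le1+2s-s^2(1-6s)\le1+2s$.

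For $L^-$ we may take
\begin{align*}
\alpha_-&=\frac{(5+21s-288s^2)^2}{36\Delta}+96s^2+\frac16\\
&=\frac{5+38s+48s^2-288s^3-864s^4}{5+18s-153s^2}
\le\frac{5+38s+48s^2}{5+18s-153s^2}.
\end{align*}
The second inequality in \eqref{eq:alpha} follows from the identity
\[
(1-s)(5+18s-153s^2)-(1-6s)(1+s)(5+38s+48s^2)=s^2+621s^3+288s^4 .\qedhere
\]
\end{proof}

\subsection{Global uniqueness}

\begin{proposition}[Nondegeneracy]\label{prop:nondeg}
Let Assumptions~\ref{ass:sorting} and~\ref{ass:monotone} hold, and let $1<\gamma\le4+2\sqrt2$. At any equilibrium, for every centered $q\ne0$ there is a bounded $\psi$ with $J(q,\psi)>0$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:low} and~\ref{lem:order}(c), we may assume that $\gamma>2$ and that $q$ is not monotone. For $2<\gamma\le4+2\sqrt2$ we have
\begin{equation}\label{eq:gamma}
\gamma^2\le8c,\qquad c\le3+2\sqrt2<6 .
\end{equation}
Since $J$ is bilinear, we may replace $q$ by $-q$ if necessary and assume $n_-\le\frac12$. The function $(1-6s)(1+s)$ decreases from $1$ to $0$ on $[0,\frac16]$. Choose $s$ in this interval so that
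\begin{equation}\label{eq:s}
2n_-=(1-6s)(1+s),\qquad\text{and hence}\qquad 2n_+\le2-2n_-=(1+2s)(1+3s).
\end{equation}
Let $W,B,L^\pm,\alpha_\pm$ be as in Lemma~\ref{lem:algebra}, and put
\[
\widehat F:=(1+2s)F,\qquad
\psi:=q+4s\widehat F-sG,\qquad
y^i:=(X_iq,\,X_i\widehat F,\,X_iG).
\]
Then $X_i\psi=W(y^i)$.

\emph{The income term.} By Lemma~\ref{lem:order}(a), $y_1^i$ is nonincreasing in $i$ and $y^i_2$ is nondecreasing in $i$. Since $\frac16+2s$ and $\frac16-s$ are nonnegative, the values of $W,L^\pm,B$ at the points $y^i$ satisfy the hypotheses of Lemma~\ref{lem:income}. Take $k=c/\gamma$ in \eqref{eq:income}, and then use \eqref{eq:gamma}, \eqref{eq:s} and \eqref{eq:alpha}:
\begin{align}
\gamma\sum_i\ip{\theta_i}qX_i\psi
&\le c\sum_iw_iB(y^i)+\frac{\gamma^2}{4c}\bigl(\alpha_+n_+z_+^2+\alpha_-n_-z_-^2\bigr)\notag\\
&\le c\sum_iw_iB(y^i)+(1+2s)^2z_+^2+(1-s)z_-^2 .\label{eq:step1}
\end{align}

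\emph{The direct term.} Set
\[
N:=\sum_tv_tR(q_t,\widehat F_t,G_t)=\|q-\widehat F-G\|^2-2\ip{\widehat F}G .
\]
Both $\|q-\widehat F-G\|^2$ and $-2\ip{\widehat F}G$ are nonnegative. If $N=0$, then $q=\widehat F+G$ and one of $\widehat F,G$ vanishes, so $q$ is monotone. Hence $N>0$. The second expression in \eqref{eq:R}, together with \eqref{eq:FG}, gives $N=\|q\|^2-(1-4s^2)z_+^2-z_-^2$. Therefore
\begin{equation}\label{eq:step2}
\ip q\psi=\|q\|^2+4s(1+2s)z_+^2-sz_-^2=N+(1+2s)^2z_+^2+(1-s)z_-^2 .
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:step1} and \eqref{eq:step2} in \eqref{eq:J}. The terms in $z_\pm^2$ cancel, and
\[
J(q,\psi)\ge N+c\sum_iw_i\bigl(y_0^iW(y^i)-B(y^i)\bigr)
=N-\frac c6\sum_iw_iR(y^i).
\]
By Lemma~\ref{lem:jensen}, the last sum is at most $N$. Thus $J(q,\psi)\ge(1-c/6)N>0$.
\end{proof}

\begin{theorem}[Global uniqueness under monotone sorting]\label{thm:main}
Consider an economy as in Section~\ref{sec:model}, with any finite $I\ge2$ and any horizon $1\le T\le\infty$. If Assumptions~\ref{ass:sorting} and~\ref{ass:monotone} hold and
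\[
1<\gamma\le4+2\sqrt2,
\]
then there is exactly one equilibrium, and it is regular.
\end{theorem}

\begin{proof}
Every economy $\theta^\kappa$ satisfies the hypotheses. By Proposition~\ref{prop:nondeg} and Lemma~\ref{lem:linear}, all its equilibria are regular. Proposition~\ref{prop:continuation} applies.
\end{proof}

\subsection{Local stability}

In Proposition~\ref{prop:nondeg} the test sequence $\psi$ may differ from $q$. For $\gamma<4$ one can always take $\psi=q$, and this gives stability. Let $Z(p)$ denote aggregate excess demand.

\begin{theorem}[Stability under monotone sorting]\label{thm:stable}
Let $T<\infty$ and $1<\gamma<4$, and let Assumptions~\ref{ass:sorting} and~\ref{ass:monotone} hold. At the equilibrium price $p$, we have $\delta p\cdot DZ(p)\,\delta p<0$ for every vector $\delta p$ that is not a multiple of $p$. Hence, with $p_0$ fixed, the equilibrium is locally asymptotically stable under $\dot p_t=k_tZ_t(p)$, $t=1,\ldots,T$, for all speeds $k_t>0$.
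\end{theorem}

\begin{proof}
Shifted demand is
\[
C_{it}(p)=\frac{\sigma_{it}\,p_t^{-1/\gamma}\,(p\cdot E_i)}{\sum_\tau\sigma_{i\tau}p_\tau^{c/\gamma}} .
\]
Normalize $p\cdot\Omega=1$ and write $\delta p_t=p_tq_t$. Then
\[
d\log C_{it}=-\frac{q_t}\gamma-\frac c\gamma X_iq+\frac{\ip{\theta_i}q}{w_i},
\qquad\text{so}\qquad
\delta p\cdot DZ(p)\,\delta p=-\frac{J(q,q)}\gamma .
\]
Since $J(1,\cdot)=J(\cdot,1)=0$, we may take $q$ centered and nonzero. We may also assume $\kappa:=2n_-\le1$.

Put $y^i:=(X_iq,X_iF,X_iG)$ and $Y^2:=\sum_iw_i(y^i_0)^2$. This time use the forms
\[
W:=y_0,\qquad L^+:=y_0-\frac{y_1}{4-\kappa},\qquad L^-:=y_0-\frac{\kappa y_2}3,
\]
and
\begin{align*}
B&:=(3-\kappa)y_0^2+(y_0-y_1)^2+\kappa(y_0-y_2)^2\\
&\phantom{:}=3y_0^2+(1-\kappa)(y_0-y_1)^2+\kappa R(y).
\end{align*}
We have $(4-\kappa)L^+=(3-\kappa)y_0+(y_0-y_1)$ and $3L^-=(3-\kappa)y_0+\kappa(y_0-y_2)$. By Cauchy--Schwarz, Lemma~\ref{lem:income} applies with $\alpha_+=1/(4-\kappa)$ and $\alpha_-=1/3$. Since $n_+\le1-\kappa/2$, we have $4\alpha_+n_+\le1$, and clearly $4\alpha_-n_-\le\kappa$. Taking $k=\frac14$ gives
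\[
4\sum_i\ip{\theta_i}qX_iq\le\sum_iw_iB(y^i)+z_+^2+\kappa z_-^2 .
\]
By Jensen's inequality, Lemma~\ref{lem:jensen} and \eqref{eq:FG},
\[
\sum_iw_iB(y^i)\le3Y^2+(1-\kappa)(\|q\|^2-z_+^2)+\kappa(\|q\|^2-z_+^2-z_-^2).
\]
Therefore $4\sum_i\ip{\theta_i}qX_iq\le3Y^2+\|q\|^2$. As $Y<\|q\|$,
\[
J(q,q)\ge\Bigl(1-\frac\gamma4\Bigr)(\|q\|^2-Y^2)>0 .
\]
It follows that $\sum_{t\ge1}(\delta p_t)^2/k_t$ is a strict Lyapunov function for the linearized t\^atonnement.
\end{proof}

\section{Sharpness of the curvature bound}\label{sec:sharp}

We now show that the bound on $\gamma$ in Theorem~\ref{thm:main} cannot be raised and that Assumption~\ref{ass:monotone} cannot be dropped. One construction proves both facts.

\begin{theorem}[Multiplicity in sorted economies]\label{thm:sharp}
Fix $a>0$, $b\ge0$ and $2\le T\le\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\gamma>4+2\sqrt2$, some economy satisfying Assumptions~\ref{ass:sorting} and~\ref{ass:monotone} has at least three regular equilibria.
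\item For every $\gamma>2$, some economy satisfying Assumption~\ref{ass:sorting} has at least three regular equilibria.
\end{enumerate}
In both cases the economy can be chosen with four types, strictly positive endowments, and exponential discount factors $0<\beta_1<\beta_2<\beta_3<\beta_4<1$.
\end{theorem}

\begin{proof}
Let $\rho=\frac12$ in case (a) and $\rho=1$ in case (b).

\emph{A symmetric economy with three dates.} Take $T=2$ and shares
\begin{equation}\label{eq:shares}
\theta_1=(0,0,\rho),\quad
\theta_2=(0,\tfrac12,1-\rho),\quad
\theta_3=(1-\rho,\tfrac12,0),\quad
\theta_4=(\rho,0,0).
\end{equation}
They satisfy (S1), and they satisfy (S2) when $\rho=\frac12$. For $0<g<\eta<1$ and $K>0$ put
\[
(\varsigma_1,\ldots,\varsigma_4):=(\eta,1,1,\eta^{-1}),\qquad
\beta_i:=(g\varsigma_i)^\gamma<1,\qquad
\zeta:=\frac2{\eta+\eta^{-1}} .
\]
Choose $\Omega$ so that the numbers $m_t:=g^{\gamma t}\Omega_t^{1-\gamma}$ are $(m_0,m_1,m_2)=(\frac12,K/\zeta,\frac12)$. In the variables $\mu_i:=\lambda_i\varsigma_i$,
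\[
v_t=m_t\Bigl(\sum_j\mu_j\varsigma_j^{t-1}\Bigr)^\gamma,
\qquad
\pi_{it}=\frac{\mu_i\varsigma_i^{t-1}}{\sum_j\mu_j\varsigma_j^{t-1}} .
\]
The equilibrium equations are therefore invariant under the reflection $(i,t)\mapsto(5-i,2-t)$.

For $r>0$ take $\mu=\frac12(\zeta r,1,1,\zeta r)$. The sum $\sum_j\mu_j\varsigma_j^{t-1}$ equals $1+r$ at dates $0$ and $2$, and $1+\zeta r$ at date $1$. By symmetry and $\sum_i\Phi_i=0$, we have $\Phi_1=\Phi_4=-\Phi_2=-\Phi_3$. Moreover
\[
\Phi_1+\Phi_4=(1+r)^c\bigl((1-\rho)r-\rho\bigr)+Kr(1+\zeta r)^c
=r(1+\zeta r)^c\bigl(K-H_\zeta(r)\bigr),
\]
where
\begin{equation}\label{eq:H}
H_\zeta(r):=\Bigl(\frac{1+r}{1+\zeta r}\Bigr)^c\,\frac{\rho-(1-\rho)r}r .
\end{equation}
So distinct roots of $H_\zeta(r)=K$ give distinct equilibria.

\emph{Three roots.} Consider first the limiting function $H_0$. In case (a), for $0<r<1$,
\[
\frac{rH_0'(r)}{H_0(r)}=\frac r{1+r}\Bigl(c-\frac{1+r}{r(1-r)}\Bigr).
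\]
At $r=\sqrt2-1$ the bracket equals $c-3-2\sqrt2>0$. In case (b), $rH_0'/H_0=cr/(1+r)-1$, which is positive for large $r$ because $c>1$. In both cases there are $r_1<r_2$ with $0<H_0(r_1)<H_0(r_2)$. Take $\eta$ so small that $0<H_\zeta(r_1)<H_\zeta(r_2)$ as well.

We have $H_\zeta(r)\to\infty$ as $r\downarrow0$, and $\lim_{r\to\infty}H_\zeta(r)\le0$. By Sard's theorem we can choose a regular value $K$ of $H_\zeta$ in $(H_\zeta(r_1),H_\zeta(r_2))$. Then $H_\zeta=K$ has a simple root in each of $(0,r_1)$, $(r_1,r_2)$ and $(r_2,\infty)$.

\emph{Regularity.} At these equilibria, the kernel of the derivative of $\Phi$ is invariant under $\ell_i\mapsto\ell_{5-i}$. It is thus spanned by even and odd vectors. An even vector is a combination of the constant vector and $(1,0,0,1)$, which is the direction of $\log r$. Since the root is simple, an even kernel vector is constant. For an odd kernel vector, the sequence $q_t=\sum_i\pi_{it}\ell_i$ has $q_1=0$ and $q_0=-q_2$. It is monotone, and it is centered because $v_0=v_2$. Lemmas~\ref{lem:linear} and~\ref{lem:order}(c) give $q=0$ and $\ell=0$. The three equilibria are therefore regular.

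\emph{Perturbation.} Regular equilibria persist, and remain regular, under changes of $\Phi$ that are $C^1$-small on compact subsets of $\R^4_{++}$. If $T>2$, set $\theta_{it}=\theta_{i2}$ and $\Omega_t=M$ for $t\ge3$. Condition \eqref{eq:finite} holds since every $\beta_i<1$, and the added terms are $C^1$-small when $M$ is large. Next replace $\theta_{it}$ by $(1-\eps)\theta_{it}+\eps/4$ with $\eps>0$ small, and raise $\beta_3$ slightly. These changes preserve the required assumptions. Finally, multiply $\Omega$ by a large constant. This only rescales $\Phi$, and it makes every $e_{it}=\theta_{it}\Omega_t-h$ positive.
\end{proof}

\begin{remark}
When $T<\infty$, the last scaling can also make every $x_{it}$ positive at the three equilibria. The examples then remain valid under the constraint $x_{it}\ge0$.
\end{remark}

\subsection{A numerical illustration}

Theorem~\ref{thm:main} covers $\gamma=6$, while $\gamma=7$ is already too large. Take $\gamma=7$, the monotone shares \eqref{eq:shares} with $\rho=\frac12$, $\zeta=10^{-3}$ and $K=5.65$. Formula \eqref{eq:H} gives
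\[
H_\zeta(\tfrac14)\simeq5.713,\qquad
H_\zeta(\tfrac13)\simeq5.607,\qquad
H_\zeta(\tfrac12)\simeq5.678,\qquad
H_\zeta(1)=0 .
\]
So there is an equilibrium with $r$ in each of $(\frac14,\frac13)$, $(\frac13,\frac12)$ and $(\frac12,1)$. The discount factors in this economy are extremely far apart. The example marks the limit of a theorem that does not restrict their dispersion, and it is not meant as a calibration.

\section{Economic interpretation of monotone sorting}\label{sec:econ}

Assumption~\ref{ass:sorting} says that those who like to consume late are paid early. Assumption~\ref{ass:monotone} says that no type first gains on the aggregate and then loses ground, or the reverse. Neither involves prices. With types ordered by patience, both hold in the following cases.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Two dates.} Suppose that $e_{i0}$ is nondecreasing and $e_{i1}$ is nonincreasing in $i$, as in \citet{LoiMatta2026}. Then $\theta_{i0}-\theta_{i1}$ is nondecreasing in $i$ and sums to zero, which gives (S1).
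\item \emph{Wealth and labour income.} Suppose that $b=0$ and $e_{it}=A_i\mathbf 1_{\{t=0\}}+l_i\omega_t$, where $\omega$ is any positive wage path, $l_i>0$, and $A_i/l_i\ge0$ is nondecreasing in $i$. Shares change only between dates $0$ and $1$, and $\theta_{i0}/\theta_{i1}$ is nondecreasing in $i$.
\item \emph{Early and late earners.} Suppose that the aggregate endowment is constant, that types above some patience cutoff have nonincreasing endowments, and that the others have nondecreasing endowments. The profiles are otherwise arbitrary, and so is $b$.
\end{enumerate}
The index $t$ may also label states of the world. The patience order is then the likelihood-ratio order on beliefs, and (S1) says that more optimistic types own a larger share of output in worse states.

The constant has a simple reading. Suppose that a change in prices $q$ changes log wealth by $M_i=\ip{\theta_i}q/w_i$, and that this redistribution reproduces $q$. By \eqref{eq:kernel}, $\gamma M_i=\ell_i+cX_iq$, and so
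\[
\gamma^2\sum_iw_iM_i^2\ge4c\sum_iw_i\ell_iX_iq=4(\gamma-1)\|q\|^2 .
\]
Thus a self-confirming price change must pass at least the fraction $4(\gamma-1)/\gamma^2$ of its variance on to wealth. This fraction equals one at $\gamma=2$ and one half at $\gamma=4+2\sqrt2$.

In Section~\ref{sec:sharp}, the most patient type sells date $0$ and buys date $2$, while the least patient type does the reverse. Taken together, they own the goods they like, and sorting does not prevent their gains from reinforcing each other. If the intermediate types may have hump-shaped shares, the pair can own all of dates $0$ and $2$. Under monotone shares, the part of date $0$ and the part of date $2$ that the pair can own without owning any of date $1$ add up to at most one. Theorem~\ref{thm:main} shows that no monotonically sorted economy, however many dates and types it has, produces multiplicity at a lower curvature than the equal split does.

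\section{Concluding remarks}\label{sec:conclusion}

With two dates or two types, sorting gives uniqueness in HARA economies at every curvature. With three or more dates and an unrestricted number of types, the exact range is $\gamma\le2$ under sorting alone, and $\gamma\le4+2\sqrt2$ when endowment shares are also monotone. The second range contains the values between $2$ and $5$ that are common in calibrated work.

Several questions are not settled here. We do not know whether t\^atonnement stability extends to $4\le\gamma\le4+2\sqrt2$. The counterexamples use four types and a strongly fluctuating aggregate endowment, so three types or a stationary aggregate may permit a larger bound. Finally, the proof uses the fact that marginal and average shares of shifted expenditure coincide. This fails for general DARA utilities and, when $b>0$, at binding nonnegativity constraints, and those cases would need a different argument.

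\end{document}
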